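# An elementary derivation of the count-min sketch under normalized inverse Gaussian priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The count-min sketch (CMS) estimates the frequency of a token in a data stream from a few hashed counts. Dolera, Favaro and Peluchetti (2021) gave a posterior distribution for this frequency under a normalized inverse Gaussian process (NIGP) prior. We derive their formula, for all values of the parameters, from two independent inverse Gaussian variables and one passage to the limit. The proof uses no random partitions, Lévy measures or Palm calculus. The formula rests on two rules for turning hashed counts into a posterior, and we prove it under those same rules. They cannot be dropped: read as an exact conditional distribution for a stream of given length, the published theorem is false. We prove this, and we obtain the exact conditional distribution for any number of hash functions by the same limit.

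## 1 Introduction

The CMS of Cormode and Muthukrishnan (2005) compresses a stream of tokens by random hashing. It answers a point query, that is, a request for the frequency of one token, from the counts of the buckets containing that token. Cai et al. (2018) gave a Bayesian nonparametric (BNP) version based on the Dirichlet process (DP). To accommodate power-law streams, Dolera et al. (2021) replaced the DP by the NIGP of Lijoi et al. (2005). Their main result, Theorem 3, expresses the posterior of the resulting CMS-NIGP as a product of Bessel integrals.

The original proof averages the predictive distribution of the prior over all partitions of the sample. It passes through generalized factorial coefficients, an identity for stable densities and several triple integrals. The shortest route we know of is more recent. Beraha et al. (2025, Theorem 3) use the Poisson representation of the prior and the coloring theorem to write the single-bucket distribution as a Binomial mixture. The mixing law is that of a size-biased atom, which comes from the Palm formula (Perman et al., 1992). For the NIGP its density is found in Pitman (2003, Section 5.4) and Favaro et al. (2012). Cerquetti (2026) recovers that density from Brownian excursion theory.

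We show that none of this theory is needed. *The frequency of a token is the count of a sufficiently small cell around it.* The law of that count depends on two inverse Gaussian variables, one for the cell and one for the rest of the bucket. Shrinking the cell gives a double integral, and the two cases of the published formula are two evaluations of it.

Limits of finite-dimensional models are a classical tool for the DP (Kingman, 1975; Watterson, 1976), and they have been studied for other normalized priors by Lijoi et al. (2024). For sketches, Beraha et al. (2024, Appendix A.4) give a finite-dimensional proof under the DP. Our contribution is to obtain the whole CMS-NIGP formula in this way.

One qualification is necessary. Dolera et al. (2021) write their formula as a conditional probability, but derive it through two rules that do not follow from the model. We prove the formula under these rules, with no restriction on the parameters. We do not prove the literal conditional statement, because it is false (Proposition 4). Theorem 5 is its correct replacement.

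Section 2 states the model and the two rules. Section 3 presents the CMS-NIGP formula, Section 4 compares it with exact posteriors, and Section 5 compares the proofs. All proofs are in the appendices, and Appendix A alone proves the main theorem.

## 2 The BNP approach to CMS

Let $P$ be a discrete random probability measure on a space of symbols $\mathcal V$, and let
$$
X_1,X_2,\ldots\mid P\ \overset{\text{iid}}{\sim}\ P. \tag{1}
$$
Write $[J]=\{1,\dots,J\}$. The hash functions $h_1,\dots,h_N:\mathcal V\to[J]$ are perfectly random: their values are independent, uniform, and independent of $P$ and of the stream. The sets $h_n^{-1}(j)$, for $j\in[J]$, are the buckets of row $n$.

The stream is $X_{1:m}=(X_1,\dots,X_m)$ and the query is the next token $v=X_{m+1}$. This is the meaning of $v$ in the computations of Dolera et al. (2021); under their prior, a symbol fixed in advance has frequency zero almost surely. The frequency of the query and its hashed counts are
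$$
f_v=\#\{i\le m: X_i=v\},\qquad C_n=\#\{i\le m: h_n(X_i)=h_n(v)\}.
$$

Following Cai et al. (2018), Dolera et al. (2021) pass from the observed counts $c_1,\dots,c_N$ to a distribution for $f_v$ by two rules.

**R1) One row.** Let $B$ be a bucket and let $P_B=P(\,\cdot\cap B)/P(B)$, where $P$ has its prior law. Given $P_B$, draw $Y_1,\dots,Y_{c+1}$ independently from $P_B$, and set
$$
F=\#\{i\le c:Y_i=Y_{c+1}\}.
$$
The posterior assigned to a count $c$ is $\pi(\ell\mid c)=\Pr[F=\ell]$. By symmetry it does not depend on the bucket.

**R2) Several rows.** The single-row posteriors are multiplied and renormalized:
$$
\Pi(\ell\mid c_{1:N})\ \propto\ \prod_{n\in[N]}\pi(\ell\mid c_n),\qquad 0\le \ell\le\min_n c_n. \tag{2}
$$

In Dolera et al. (2021), R1 is the display preceding Theorem 3. Rule R2 appears in their Appendix E, where the counts are treated as independent given $f_v$ and the factor $\Pr[f_v=\ell]^{1-N}$ from Bayes' theorem is discarded. Once these rules are adopted, all that remains to prove is the law of $F$.

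## 3 An elementary approach to CMS under power-law data streams

### 3.1 NIGP priors

For $a>0$, the inverse Gaussian density with shape $a$ and scale $1$ is
$$
g_a(t)=\frac{a e^{a}}{\sqrt{2\pi}}\;t^{-3/2}\exp\Big\{-\frac{a^2}{2t}-\frac t2\Big\},\qquad t>0. \tag{3}
$$
Let $\alpha>0$ and let $\nu$ be a diffuse probability measure on $\mathcal V$. Lijoi et al. (2005) define $P\sim\mathrm{NIGP}(\alpha,\nu)$ by its finite-dimensional distributions. For every partition $A_1,\dots,A_r$ of $\mathcal V$ into sets of positive measure,
$$
\big(P(A_1),\dots,P(A_r)\big)\ \overset{d}{=}\ \frac{(W_1,\dots,W_r)}{W_1+\dots+W_r}, \tag{4}
$$
where the $W_i$ are independent with densities $g_{\alpha\nu(A_i)}$.

As in the earlier derivations, we identify a hash function with a partition of $\mathcal V$ into sets of equal measure. This loses no generality. The atoms of $P$ carry i.i.d. labels from $\nu$, independent of their weights, and the law of the weights depends only on $\alpha$. Perfectly random hashing gives these atoms i.i.d. uniform vectors in $[J]^N$. The same happens in the following model, which we use from now on:

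> $\mathcal V=[0,1)$, $\nu$ is Lebesgue measure, and $(h_1,\dots,h_N)$ takes each of its $J^N$ values on one interval of length $J^{-N}$.

We need two standard integrals. The first is the integral representation of the modified Bessel function $K_\lambda$ (Gradshteyn and Ryzhik, 2007, 3.471.9): for $z,y>0$,
$$
\int_0^\infty t^{\lambda-1}\exp\Big\{-\frac{z^2}{2t}-\frac{y^2t}{2}\Big\}\,dt=2\Big(\frac zy\Big)^{\lambda}K_\lambda(zy). \tag{5}
$$
The second is its case $\lambda=-1/2$, the Laplace transform of (3):
$$
\int_0^\infty e^{-xt}g_a(t)\,dt=e^{-a(\sqrt{1+2x}-1)},\qquad x\ge0. \tag{6}
$$

### 3.2 The CMS-NIGP

Let $\chi(s)=(2\pi s)^{-1/2}e^{-s/2}$ be the chi-squared density with one degree of freedom, and write $(b)_{(c)}=b(b+1)\cdots(b+c-1)$. For $a>0$ and integers $0\le\ell\le c$, define
$$
p(\ell;c,a)=a\binom c\ell\int_0^\infty\!\!\int_0^\infty\frac{s^\ell\,t^{c-\ell}}{(s+t)^{c+1}}\;\chi(s)\,g_a(t)\,ds\,dt. \tag{7}
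$$

**Proposition 1.** *Let $P\sim\mathrm{NIGP}(\alpha,\nu)$, let $F$ be as in R1, and put $a=\alpha/J$. Then $\Pr[F=\ell]=p(\ell;c,a)$ for $0\le\ell\le c$. Moreover, for all such $\ell$,*
$$
p(\ell;c,a)=\binom c\ell\frac{ae^a}{\pi}\int_0^1K_{-1}\Big(\frac a{\sqrt x}\Big)\,x^{c-\ell-1}(1-x)^{\ell-1/2}\,dx, \tag{8}
$$
*and for $\ell=c$ also*
$$
p(c;c,a)=\frac{2^c a\,(\frac12)_{(c)}}{c!}\int_0^\infty\frac{x^c\,e^{-a(\sqrt{1+2x}-1)}}{(1+2x)^{c+1/2}}\,dx. \tag{9}
$$

See Appendix A. For $J=1$ the bucket is the whole space, so $\Pr[f_v=\ell]=p(\ell;m,\alpha)$. This is Proposition 2 of Dolera et al. (2021). For general $J$ we obtain the formula of their Theorem 3.

**Theorem 2.** *Let $\alpha>0$ and $m,J,N\ge1$. Let $X_{1:m}$ be a random sample from $P\sim\mathrm{NIGP}(\alpha,\nu)$, and let $c_1,\dots,c_N$ be the hashed counts of the query. For $0\le\ell\le\min_nc_n$, the CMS-NIGP posterior defined by R1 and R2 is*
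$$
\Pi(\ell\mid c_{1:N})\propto\prod_{n\in[N]}
\begin{cases}
\displaystyle\binom{c_n}{\ell}\frac{\alpha e^{\alpha/J}}{J\pi}\int_0^1K_{-1}\Big(\frac{\alpha}{J\sqrt x}\Big)\,x^{c_n-\ell-1}(1-x)^{\ell-1/2}\,dx, & \ell<c_n,\\[3ex]
\displaystyle\frac{2^{c_n}\alpha\,(\frac12)_{(c_n)}}{J\,\Gamma(c_n+1)}\int_0^\infty\frac{x^{c_n}e^{-\frac\alpha J(\sqrt{1+2x}-1)}}{(1+2x)^{c_n+1/2}}\,dx, & \ell=c_n.
\end{cases} \tag{10}
$$
*The first expression is also valid for $\ell=c_n$, so the distinction between the cases can be dropped.*

See Appendix A.

## 4 Exact posteriors

The status of the two rules has been questioned before. Dolera et al. (2023) describe R1 as heuristic, prove that it is exact under the DP, and retain the factor discarded in R2. Beraha et al. (2025) point out that the rows of a sketch are dependent. They also show that, among normalized random measures, only the DP makes the mean of R1 equal to the posterior mean given an entire row. Here we condition only on the queried buckets, as the published theorem does.

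Formula (10) does not involve $m$. For a single row, it is the true posterior when the length of the stream is unknown and has a flat prior. Write $\Pr_m$ to indicate the length.

**Proposition 3.** *Let $P\sim\mathrm{NIGP}(\alpha,\nu)$ in (1). For every row $n$ and all $0\le\ell\le c$,*
$$
\sum_{m\ge0}\Pr\nolimits_m[f_v=\ell,\ C_n=c]=J\,p(\ell;c,\alpha/J). \tag{11}
$$
*Hence, if $m$ is independent of everything else and uniform on $\{0,\dots,M\}$, then $\Pr[f_v=\ell\mid C_n=c]\to p(\ell;c,\alpha/J)$ as $M\to\infty$.*

See Appendix B. For a stream of given length, exactness fails, even with a single row.

**Proposition 4.** *Let $P\sim\mathrm{NIGP}(\alpha,\nu)$ in (1). For every $\alpha>0$, $m\ge1$, $J\ge2$ and $N\ge1$, the conditional distribution of $f_v$ given $C_1=\dots=C_N=m$ differs from $\Pi(\,\cdot\mid m,\dots,m)$. This remains true if the factor $\Pr[f_v=\ell]^{1-N}$ is restored in (2).*

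See Appendix B. The difference can be large. For $m=1$ and $\alpha\to0$, the true conditional probability of $f_v=1$ tends to $J^N/(J^N+1)$, whereas (10) gives $1/2$ in the limit.

The proof of Proposition 1 also gives the exact distribution. For $S\subseteq[N]$, let
$$
\alpha_S=\alpha\,(J-1)^{N-|S|}J^{-N}.
$$
This is the $\alpha\nu$-measure of the symbols that collide with the query in exactly the rows of $S$. For an integer $d\ge0$, with $y=\sqrt{1+2x}$, put
$$
L_d(x;a)=\int_0^\infty t^de^{-xt}g_a(t)\,dt=\sqrt{\frac2\pi}\;ae^a\Big(\frac ay\Big)^{d-1/2}K_{d-1/2}(ay),
$$
where the second equality is (5).

**Theorem 5.** *Let $P\sim\mathrm{NIGP}(\alpha,\nu)$ in (1), and let $J\ge2$ and $m,N\ge1$. Then*
$$
\Pr[f_v=\ell,\ C_{1:N}=c_{1:N}]=\frac{2^\ell\alpha\,(\frac12)_{(\ell)}}{\ell!}\sum_{(d_S)}\int_0^\infty\frac{x^m}{(1+2x)^{\ell+1/2}}\prod_{S\subseteq[N]}\frac{L_{d_S}(x;\alpha_S)}{d_S!}\,dx. \tag{12}
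$$
*The sum runs over nonnegative integers $(d_S)_{S\subseteq[N]}$ such that $\sum_Sd_S=m-\ell$ and $\sum_{S\ni n}d_S=c_n-\ell$ for every $n$. For counts of positive probability, normalizing (12) over $\ell$ gives the conditional distribution of $f_v$.*

See Appendix C. For $N=1$ the sum has a single term. That case is the single-bucket counterpart of Beraha et al. (2024, Theorem 2), who condition on an entire row.

## 5 Discussion

Apart from evaluating integrals, the proof of Theorem 2 consists of a Binomial probability and a dominated limit. It treats $\ell=0$, $0<\ell<c$ and $\ell=c$ together, and it avoids all the partition calculus of the original proof.

The route through size-biased atoms reaches an integral equivalent to (7), and its Bessel evaluation is the same as ours. The simplification lies in how (7) is reached. That route represents the prior by a Poisson process, matches its Lévy measure with the inverse Gaussian law, restricts it to a bucket by the coloring theorem, and applies the Palm formula. Here, restriction is the cancellation of the denominator in (4). The Lévy measure and the Palm formula are replaced by the limit $k\,s\,g_{a/k}(s)\to a\chi(s)$, which can be read off from (3).

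The number of terms in (12) grows quickly with $N$ and with the counts, so (10) remains much cheaper to evaluate. We have not studied how well it approximates the exact posterior for long streams.

## Appendix A. Proof of Proposition 1, and proof of Theorem 2

*Proof of Proposition 1.* Cut the bucket $B$ into $k\ge2$ intervals $A_1,\dots,A_k$ of equal length, with $k$ a multiple of $J^N$. Let $F_k$ be the number of $i\le c$ such that $Y_i$ lies in the same interval as $Y_{c+1}$. Once the intervals are shorter than every nonzero distance $|Y_i-Y_{c+1}|$, we have $F_k=F$. Hence $\Pr[F_k=\ell]\to\Pr[F=\ell]$ as $k\to\infty$.

Apply (4) to $A_j$, $B\setminus A_j$ and, if it is nonempty, $\mathcal V\setminus B$. The denominator cancels in $P(A_j)/P(B)$. Thus $P_B(A_j)$ has the law of $W/(W+W')$, where $W$ and $W'$ are independent with densities $g_{a/k}$ and $g_{a-a/k}$. Summing over the interval that contains $Y_{c+1}$ gives
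$$
\begin{aligned}
\Pr[F_k=\ell]&=\binom c\ell\sum_{j=1}^k\mathbb E\Big[P_B(A_j)^{\ell+1}\big(1-P_B(A_j)\big)^{c-\ell}\Big]\\
&=\binom c\ell\int_0^\infty\!\!\int_0^\infty\frac{s^\ell\,t^{c-\ell}}{(s+t)^{c+1}}\,\big[k\,s\,g_{a/k}(s)\big]\,g_{a-a/k}(t)\,ds\,dt.
\end{aligned} \tag{13}
$$
Directly from (3),
$$
k\,s\,g_{a/k}(s)=a\,\chi(s)\exp\Big\{\frac ak-\frac{a^2}{2k^2s}\Big\},\qquad g_b\le2e^{a/2}g_{a/2}\quad\text{for }\frac a2\le b\le a. \tag{14}
$$
So the bracket in (13) tends to $a\chi(s)$, while $g_{a-a/k}(t)\to g_a(t)$. The fraction in (13) is at most $1/t$. The integrand is therefore bounded, uniformly in $k$, by a constant times the integrable function $\chi(s)g_{a/2}(t)/t$. Dominated convergence gives $\Pr[F=\ell]=p(\ell;c,a)$.

To obtain (8), substitute $t=rx$ and $s=r(1-x)$ in (7), so that $ds\,dt=r\,dr\,dx$:
$$
p(\ell;c,a)=\binom c\ell\frac{a^2e^a}{2\pi}\int_0^1x^{c-\ell-3/2}(1-x)^{\ell-1/2}\int_0^\infty r^{-2}\exp\Big\{-\frac{a^2}{2xr}-\frac r2\Big\}\,dr\,dx.
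$$
By (5), the inner integral equals $(2\sqrt x/a)\,K_{-1}(a/\sqrt x)$. This is (8).

To obtain (9), we use two Gamma integrals, the first of which is the usual device for normalized priors (James et al., 2009):
$$
\frac1{u^{c+1}}=\frac1{c!}\int_0^\infty x^ce^{-xu}\,dx,\qquad\int_0^\infty s^\ell e^{-xs}\chi(s)\,ds=\frac{2^\ell(\frac12)_{(\ell)}}{(1+2x)^{\ell+1/2}}. \tag{15}
$$
Take $\ell=c$ in (7) and insert the first identity with $u=s+t$. By Tonelli's theorem, we may integrate in $s$ by the second identity and in $t$ by (6). The result is (9). ∎

*Proof of Theorem 2.* By Proposition 1, $\pi(\ell\mid c_n)=p(\ell;c_n,\alpha/J)$. Substituting (8) and (9) in (2) gives (10). The last assertion holds because (8) includes $\ell=c$. ∎

## Appendix B. Proof of Proposition 3, and proof of Proposition 4

*Proof of Proposition 3.* Fix a bucket $B$ of row $n$. Since $P(B)>0$ almost surely, the tokens that fall in $B$ form an infinite sequence $Y_1,Y_2,\dots$, which is i.i.d. from $P_B$ given $P$.

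Exactly one $m\ge0$ satisfies both $X_{m+1}\in B$ and $C_n=c$, namely the one for which $X_{m+1}$ is the $(c+1)$-th token to fall in $B$. For this $m$ we have $f_v=F$. Hence, almost surely,
$$
\sum_{m\ge0}\mathbf 1\{X_{m+1}\in B,\ C_n=c,\ f_v=\ell\}=\mathbf 1\{F=\ell\},
$$
where $C_n$ and $f_v$ in the $m$-th term refer to the stream of length $m$.

Taking expectations and summing over the $J$ buckets gives (11). Summing (11) over $\ell$ gives $\sum_m\Pr_m[C_n=c]=J$. The conditional probability in the statement is the ratio of the partial sums of these two series, so it converges to $p(\ell;c,\alpha/J)$. ∎

*Proof of Proposition 4.* We compare the odds of $\ell=m-1$ against $\ell=m$. Put
$$
R(a)=\frac{p(m-1;m,a)}{p(m;m,a)}.
$$
Under $\Pi(\,\cdot\mid m,\dots,m)$, the odds are $R(\alpha/J)^N$.

Let $E=\{C_1=\dots=C_N=m\}$. If $f_v=m$, then $E$ holds. If $f_v=m-1$, then $E$ holds exactly when the one token different from $v$ collides with $v$ in every row, which has conditional probability $J^{-N}$. Since $\Pr[f_v=\ell]=p(\ell;m,\alpha)$, the true odds given $E$ are $R(\alpha)/J^N$.

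To compute $R$, apply (15) to (7):
$$
p(\ell;m,a)=\frac{2^\ell a\,(\frac12)_{(\ell)}}{\ell!\,(m-\ell)!}\int_0^\infty\frac{x^m\,L_{m-\ell}(x;a)}{(1+2x)^{\ell+1/2}}\,dx.
$$
Put $y=\sqrt{1+2x}$ and $w(y)=(1-y^{-2})^m$, so that $x^m\,dx=2^{-m}y^{2m+1}w(y)\,dy$. Equation (6) and its derivative in $x$ give $L_0=e^{-a(y-1)}$ and $L_1=(a/y)e^{-a(y-1)}$. Therefore
$$
R(a)=\frac{m}{2m-1}\,a\,\mu(a),\qquad\mu(a)=\frac{\int_1^\infty y\,w(y)e^{-ay}\,dy}{\int_1^\infty w(y)e^{-ay}\,dy}. \tag{16}
$$

The function $\mu$ is strictly decreasing, because $-\mu'(a)$ is the variance of the density proportional to $w(y)e^{-ay}$ on $(1,\infty)$. Also, since $w(1)=0$ and $w'>0$ on $(1,\infty)$, integration by parts gives
$$
a\int_1^\infty y\,w\,e^{-ay}\,dy=\int_1^\infty(w+yw')\,e^{-ay}\,dy>\int_1^\infty w\,e^{-ay}\,dy.
$$
Thus $a\mu(a)>1$, and so $R(a)>1/2$ for every $a>0$.

Let $b=J\,R(\alpha/J)$. As $J\ge2$, the monotonicity of $\mu$ gives $b>R(\alpha)$, and the bound $R>1/2$ gives $b>1$. Hence
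$$
R(\alpha/J)^N=\frac{b^N}{J^N}\ge\frac{b}{J^N}>\frac{R(\alpha)}{J^N},
$$
so the two distributions differ. If the factor $\Pr[f_v=\ell]^{1-N}$ is restored, the odds become $(b/R(\alpha))^N\,R(\alpha)/J^N$. These again exceed the true odds. ∎

For the example after Proposition 4, substitute $z=ay$ in (16). Dominated convergence gives $a\mu(a)\to1$ as $a\to0$. For $m=1$, the true odds therefore tend to $J^{-N}$, and the odds under (10) tend to $1$.

## Appendix C. Proof of Theorem 5

Let $D_S$ be the number of $i\le m$ such that $X_i\ne v$ and $\{n:h_n(X_i)=h_n(v)\}=S$. Then
$$
m=f_v+\sum_SD_S,\qquad C_n=f_v+\sum_{S\ni n}D_S.
$$
It suffices to show that $\Pr[f_v=\ell,\ D_S=d_S\text{ for all }S]$ is the term of (12) indexed by $(d_S)$.

Cut $[0,1)$ into $k$ intervals of equal length, with $k$ a multiple of $2J^N$. The hash functions are constant on each interval. For such an interval $A$, let $A^S$ be the set of points outside $A$ whose hash values agree with those of $A$ in exactly the rows of $S$. The set $A$ and the sets $A^S$ partition $[0,1)$. The mass $\alpha_{S,k}=\alpha\nu(A^S)$ equals $\alpha_S$ if $S\ne[N]$, and equals $\alpha_S-\alpha/k$ if $S=[N]$. In both cases $\alpha_S/2\le\alpha_{S,k}\le\alpha_S$.

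Now let $A$ be the interval that contains $v$. Let $E_k$ be the event that $\ell$ tokens of $X_{1:m}$ lie in $A$ and that $d_S$ of them lie in $A^S$, for every $S$. As in Appendix A, for all large $k$ the interval $A$ contains no token different from $v$. Hence $\Pr[E_k]$ tends to the required probability.

Summing over the $k$ possible intervals and using (4),
$$
\Pr[E_k]=\frac{m!}{\ell!\prod_Sd_S!}\int\frac{s^\ell\prod_St_S^{d_S}}{\big(s+\sum_St_S\big)^{m+1}}\,\big[k\,s\,g_{\alpha/k}(s)\big]\,ds\,\prod_Sg_{\alpha_{S,k}}(t_S)\,dt_S,
$$
where all variables range over $(0,\infty)$. By (14), the integrand is bounded by a constant times the integrable function $\chi(s)\,t_\emptyset^{-1}\prod_Sg_{\alpha_S/2}(t_S)$. We may therefore pass to the limit, which replaces the bracket by $\alpha\chi(s)$ and each $\alpha_{S,k}$ by $\alpha_S$.

Finally, insert the first identity of (15) with $c=m$ and $u=s+\sum_St_S$. This cancels $m!$ and separates the variables. The integral in $s$ is the second identity of (15), and the integral in $t_S$ is $L_{d_S}(x;\alpha_S)$. The result is the required term of (12). ∎
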